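# Accuracy Limits of Velocity Observers for Long Manipulator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the best achievable accuracy of a velocity observer depends on the number $n$ of links of an open chain manipulator. The links are of comparable size, and speeds and torques are bounded. Each encoder errs by at most $\varepsilon$ and each torque or force reading by at most $\delta$, with $\varepsilon$ small for the given robot. For every planar chain whose centers of mass lie on the link segments, the optimal worst-case errors in joint rate, link angular velocity and link linear velocity are, up to constants, $\sqrt{\varepsilon\delta}$ times $n^{1/4}$, $n^{1/3}$ and $n^{4/9}$. If the forces at all virtual cutting points are also measured, the factors become $1$, $\log n$ and $n^{1/3}$. We also find the sharp orders for extended postures, where the chain cannot fold. One observer, built from $O(\log n)$ sparse linear programs, attains all of these orders. Its bounds for unrestricted postures also hold for spatial chains.

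## 1. Introduction

Virtual decomposition control (VDC) [1] treats a robot as a collection of links and joints that exchange velocities and forces at *virtual cutting points*. Humaloja, Koivumäki, Paunonen and Mattila [2] equipped every link and joint with its own velocity observer and proved semiglobal exponential convergence for exact data. They emphasize that the gain conditions keep their form when links are added. Two kinds of data appear in their design. The standing assumption lists the joint angles and torques. The observer equations also contain the net link forces and the joint load torques, which are determined by the forces at the cutting points.

Velocity observers for a fixed robot are well understood, both semiglobally [3] and globally [4]. So is their noise sensitivity for a single coordinate: if its acceleration is known within $\delta$ and its position within $\varepsilon$, the optimal worst-case velocity error is $2\sqrt{\varepsilon\delta}$ [6, Prop. 3.1, Thm. 4.1], see also [5], [7]. Less is known about the dependence on the size of the robot. Scaling laws exist for vehicle formations with local feedback [8], where there are no rigid constraints. The condition number of a manipulator's inertia matrix can grow like $n^4$ [9]. For a link-by-link filter with inertial sensors, a recent mean-square upper bound grows with a product of transformation norms along the chain [10]. We know of no matching upper and lower bounds in $n$ for the data used in [2].

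In this paper, we ask whether the *accuracy* of the observers, like their gain conditions, can be independent of $n$, and how much the forces at the cutting points contribute to it. Every sensor has a fixed error bound, and every causal observer is allowed.

The main contribution is Theorem 6.1, which gives the exact order in $n$ for planar chains with uniformly bounded parameters and centers of mass on the link segments, when the encoder error is small. Without force data, no observer has an accuracy independent of $n$, even for the joint rates. Force data restore this independence for the joints, but not for the linear velocities of the links. The unavoidable loss is nevertheless small. Propagating joint errors through the kinematics costs a factor $n^2$ in linear velocity, whereas our observer loses only $n^{4/9}$ in total, for spatial chains as well. Under a sufficiently large torque bound, the link observer of [2] driven by encoder positions loses at least a factor $n$, whatever its gain (Proposition 7.1).

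The power laws without force data come from a toggle effect. Small torque errors in a long, nearly straight part of the chain create a large axial force. A short, suitably bent part turns this force into fast motion that requires almost no joint torque. The shape of the bent part is the funicular polygon of classical statics; see [11] for the nonlocal behavior of tension in chains. We also use three standard ideas: the indistinguishability argument of set-membership estimation [12], the dyadic decomposition of real interpolation theory [13], and energy estimates of Saint-Venant type [14]. Linear programs were used for scalar differentiation in [7].

Section 2 collects the preliminaries, and Section 3 states the estimation problem. The observer is designed in Section 4. Section 5 studies the motions that the sensors cannot detect, and Section 6 proves the main theorem. Section 7 applies the results to the observers of [2], and Section 8 concludes.

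## 2. Mathematical Preliminaries

### 2.1. Velocities and Momenta of a Chain

Consider $n$ rigid links connected by revolute joints to a fixed base, with posture $q\in\mathbb R^n$. As in [1], [2], link $i$ carries a frame $\{\mathbf B_i\}$ whose third axis is the axis of joint $i$. Let $\mathbf M_i$ be the $6\times6$ mass matrix of the link and $I_{m,i}$ the joint inertia. Let $\mathbf U_i={}^{\mathbf B_{i-1}}\mathbf U_{\mathbf B_i}(q_i)$ be the force/moment transformation, and put $\mathbf z=[0\ 0\ 0\ 0\ 0\ 1]^T$. For a vector $w\in\mathbb R^n$ of joint rates, define

$$
V_i=\mathbf U_i^TV_{i-1}+\mathbf z w_i,\qquad
\Pi_i=\mathbf M_iV_i+\mathbf U_{i+1}\Pi_{i+1},\qquad
(Hw)_i=I_{m,i}w_i+\mathbf z^T\Pi_i, \tag{1}
$$

with $V_0=0$ and $\Pi_{n+1}=0$. Here $V_i=V_i(q,w)=(v_i,\omega_i)$ is the linear/angular velocity of link $i$, $\Pi_i$ is the momentum of links $i,\dots,n$, and $H=H(q)$ is the inertia matrix.

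**Assumption 2.1.** For some $\kappa\ge1$ and all $i$, we have $\kappa^{-1}I\le\mathbf M_i\le\kappa I$ and $0\le I_{m,i}\le\kappa$, and consecutive frame origins are at most $\kappa$ apart.

This assumption holds throughout. Unless stated otherwise, the positive constants $c,C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$.

**Definition 2.2.** The chain is *planar* if the following conditions hold.

- The frame origins lie in one plane, and all joint axes point along its normal.
- Link $i$ is a segment of length $l_i\in[\kappa^{-1},\kappa]$ from joint $i$ to joint $i+1$, or to the tip if $i=n$.
- The center of mass of each link lies on its segment, and the normal is a principal axis of inertia.

A posture of a planar chain is *extended* if all links make an angle of at most $\pi/3$ with a common direction.

The links need not be identical. With $p_i=V_{i-1}^T\mathbf U_i\Pi_i$, equation (1) gives

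$$
V_i^T\mathbf M_iV_i+I_{m,i}w_i^2=w_i(Hw)_i+p_i-p_{i+1},\qquad p_1=p_{n+1}=0. \tag{2}
$$

The terms $p_i$ cancel in a sum, like the virtual power flows of VDC. Put $E=\sum_i|V_i|^2$. Since $|w_i|\le|\omega_i|+|\omega_{i-1}|$, we have $\|w\|_2^2\lesssim E\asymp w^THw$. Consequently,

$$
E\lesssim n\|w\|_\infty\|Hw\|_\infty,\qquad E\lesssim n\|Hw\|_\infty^2. \tag{3}
$$

### 2.2. Norms of a Velocity

At a given posture, we use

$$
\|w\|_{\rm jnt}=\|w\|_\infty,\quad
\|w\|_{\rm ang}=\max_i|\omega_i|,\quad
\|w\|_{\rm lin}=\max_i|v_i|,\quad
\|w\|_{\rm rms}=\sqrt{E/n}.
$$

Set $V_j=0$ for $j\le0$. For real $\ell>0$, define the local energy

$$
E(\ell)=\max_{i\le n}\sum_{i-\ell<j\le i}|V_j|^2\le E.
$$

**Lemma 2.3.** For every $\ell>0$,

$$
\|w\|_{\rm ang}\lesssim\ell\|w\|_\infty+\sqrt{E(\ell)/\ell},\qquad
\|w\|_{\rm lin}\lesssim\ell\|w\|_{\rm ang}+\sqrt{E(\ell)/\ell}. \tag{4}
$$

If the chain is planar and all links are within $2\pi/5$ of a common direction, then also

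$$
\|w\|_{\rm ang}\lesssim\ell\|w\|_\infty+\sqrt{E(\ell)/\ell^3}. \tag{5}
$$

*Proof.* In base coordinates, $|\omega_j-\omega_{j-1}|\le\|w\|_\infty$ and $|v_j-v_{j-1}|\le\kappa|\omega_{j-1}|$ for all $j\le n$. Every window $(i-\ell,i]$ contains an integer $j$ with $|V_j|^2\le E(\ell)/\ell$. Comparing link $i$ with link $j$ gives (4).

For $\ell\le1$, estimate (5) follows from $|\omega_i|^2\le E(\ell)$. Otherwise, we may round $\ell$ up to an integer. Choose $j\in(i-\ell,i]$ and $k\in(i-3\ell,i-2\ell]$ with $|V_j|^2,|V_k|^2\le E(\ell)/\ell$. Let $a_m\ge c$ be the projection of link $m$ on the common direction, with $a_m=1$ for $m\le0$.

The transverse component of $v_j-v_k$ is $\sum_{m=k}^{j-1}a_m\omega_m$, and $j-k>\ell$. Hence a weighted average of these $\omega_m$ is $O(\sqrt{E(\ell)/\ell^3})$. Each of them is within $3\ell\|w\|_\infty$ of $\omega_i$. ∎

Using $E(\ell)\le E$ and minimizing over $\ell$, we obtain

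$$
\|w\|_{\rm ang}\lesssim(E\|w\|_\infty)^{1/3},\qquad
\|w\|_{\rm lin}\lesssim(E\|w\|_{\rm ang})^{1/3}. \tag{6}
$$

Under the hypothesis of (5), we also obtain

$$
\|w\|_{\rm ang}\lesssim E^{1/5}\|w\|_\infty^{3/5}. \tag{7}
$$

## 3. The System Model

### 3.1. Dynamics and Data

We use the rigid-body model of [2], with gravity, joint friction that is a continuous function of the joint rate, and no external contact. Let $\tau$ be the vector of joint torques, and let $F_i$ be the force/moment vector at the cutting point $\{\mathbf B_i\}$. By the Newton–Euler equations, $\tau-H(q)\ddot q$ and $F_i-\Pi_i(q,\ddot q)$ depend only on $(q,\dot q)$.

The measured load $u$ is $\tau$ in the case of *torque data*, and $(\tau,F_1,\dots,F_n)$ in the case of *force data*. In both cases,

$$
u=A(q)\ddot q+\beta(q,\dot q), \tag{8}
$$

where $Aw=Hw$ or $Aw=(Hw,\Pi_1,\dots,\Pi_n)$, respectively. The functions $A$ and $\beta$ are known, continuous and periodic in $q$. We write $g(q)$ for the torque part of $\beta(q,0)$.

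Let $\mathcal Q$ be either the set of all postures or, for a planar chain, the set of extended postures.

**Assumption 3.1.** The numbers $\varepsilon>0$ and $\Omega\ge\delta>0$ are given. The motion $q:[0,\infty)\to\mathcal Q$ has a locally Lipschitz derivative, and the data $q^{\rm m},u^{\rm m}$ are measurable. They satisfy

$$
\|\dot q\|_\infty\le\Omega,\quad \|\tau-g(q)\|_\infty\le\Omega,\quad
\|q^{\rm m}-q\|_\infty\le\varepsilon,\quad \|u^{\rm m}-u\|_\infty\le\delta,
$$

where the bounds on loads hold almost everywhere.

### 3.2. Optimal Accuracy

An *observer* is any causal map from the data to estimates of $\dot q$ and of the link velocities $V_i(q,\dot q)$. The estimates need not be kinematically consistent. We measure the error $e(t)$ in one of the four ways of Section 2.2: the largest joint rate error, the largest angular or linear link velocity error, or the root mean square of the errors in $V_i$. The *optimal accuracy* is

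$$
\mathcal E=\inf_{\text{observers}}\ \sup\ \limsup_{t\to\infty}e(t),
$$

where the supremum is over the motions and data in Assumption 3.1.

**Definition 3.2.** At a given posture, $w$ is *hidden at scale* $\theta>0$ if

$$
\|w\|_\infty\le\theta^{-1},\qquad\|Aw\|_\infty\le\theta .
$$

The scale represents a duration, in units of $\sqrt{\varepsilon/\delta}$. Below, "for small $\varepsilon$" means for all $\varepsilon$ under a positive threshold that may depend on the robot, including $n$, and on $\delta$ and $\Omega$.

## 4. Observer Design

The observer compares the encoders with the loads separately on each dyadic time scale. Let $N=\lceil2\log_2n\rceil$ and $h_k=2^k\sqrt{\varepsilon/\delta}$ for $|k|\le N$. At time $t\ge h_N$, put

$$
D_kf=\frac{f(t)-f(t-h_k)}{h_k},\qquad
J_kf=\int_0^{h_k}\Big(1-\frac{\sigma}{h_k}\Big)f(t-\sigma)\,d\sigma .
$$

Let $\bar q=q^{\rm m}(t)$ and $d(\cdot)=u^{\rm m}(\cdot)-\beta(\bar q,D_Nq^{\rm m})$, and let $d_\tau$ be the torque part of $d$. For $-N\le k<N$, choose any $\hat w^k$ satisfying

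$$
\begin{aligned}
\|\hat w^k-(D_k-D_{k+1})q^{\rm m}\|_\infty&\le2\varepsilon/h_k,\\
\|A(\bar q)\hat w^k-(J_{k+1}-J_k)d\|_\infty&\le\delta h_k .
\end{aligned} \tag{9}
$$

The estimates are

$$
\hat w=H(\bar q)^{-1}J_{-N}d_\tau+\sum_{k=-N}^{N-1}\hat w^k+D_Nq^{\rm m},\qquad
\hat V_i=V_i(\bar q,\hat w). \tag{10}
$$

If $t<h_N$ or (9) is infeasible, the observer returns zero. With $V_i$ and $\Pi_i$ as auxiliary unknowns, each problem (9) is a linear program of size $O(n)$ whose constraints couple only adjacent links.

**Lemma 4.1.** For small $\varepsilon$ and all $t\ge h_N$, the problems (9) are feasible and

$$
\hat w-\dot q(t)=4\sqrt{\varepsilon\delta}\,\Big(w^{\rm rem}+\sum_{k=-N}^{N-1}w^k\Big).
$$

Here $w^k$ is hidden at scale $2^k$ in the posture $\bar q$, and $\max_i|V_i(\bar q,w^{\rm rem})|\lesssim1$.

*Proof.* Assumption 3.1 gives $\|\ddot q\|_\infty\le L$, where $L$ depends only on the robot and $\Omega$. On $[t-h_N,t]$, we therefore have

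$$
\|q-\bar q\|_\infty\le\varepsilon+\Omega h_N,\qquad
\|\dot q-D_Nq^{\rm m}\|_\infty\le2\varepsilon/h_N+Lh_N .
$$

Both bounds tend to zero with $\varepsilon$. By (8) and uniform continuity, $\|d-A(\bar q)\ddot q\|_\infty\le2\delta$ almost everywhere on this interval for small $\varepsilon$.

Taylor's formula gives $\dot q(t)=D_kq+J_k\ddot q$. Thus

$$
w_*^k:=(D_k-D_{k+1})q=(J_{k+1}-J_k)\ddot q,\qquad
\dot q(t)=J_{-N}\ddot q+\sum_{k=-N}^{N-1}w_*^k+D_Nq .
$$

The absolute coefficients of $D_k-D_{k+1}$ sum to $2/h_k$. The kernel of $J_{k+1}-J_k$ is nonnegative and has integral $h_k/2$. Hence $w_*^k$ solves (9), and $w^k=(\hat w^k-w_*^k)/(4\sqrt{\varepsilon\delta})$ is hidden at scale $2^k$.

The error $w'$ in the first term of (10) satisfies $\|Hw'\|_\infty\le\delta h_{-N}\le n^{-2}\sqrt{\varepsilon\delta}$, so (3) bounds its link velocities. The error $w''$ in the last term satisfies $\|w''\|_\infty\le2n^{-2}\sqrt{\varepsilon\delta}$, and $|V_i(\bar q,w'')|\lesssim n^2\|w''\|_\infty$. These two errors make up the remainder. ∎

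## 5. Hidden Motions

### 5.1. Energy of a Hidden Vector

**Lemma 5.1.** Let $w$ be hidden at scale $\theta=2^k$, $k\in\mathbb Z$. Then $E\lesssim n\min\{1,\theta^2\}$. With force data, we also have $\max_i|V_i|\lesssim\theta$, and $E(\theta)\lesssim\theta$ if $\theta\ge1$.

*Proof.* The first claim is (3). The second follows from $\mathbf M_iV_i=\Pi_i-\mathbf U_{i+1}\Pi_{i+1}$.

For the third, fix $i$, set $V_j=0$ outside $1\le j\le n$, and let $S(R)=\sum_{|j-i|\le R}|V_j|^2$. We have $|w_j(Hw)_j|\le1$ and $|p_{j+1}|\lesssim\theta|V_j|$. Since $p_j=V_j^T\Pi_j-w_j\mathbf z^T\Pi_j$, we also have $|p_j|\lesssim\theta|V_j|+1$. Summing (2) over the window gives, for integers $\theta<R\le2\theta$,

$$
S(R)\le C\theta\big(1+\sqrt{S(R)-S(R-1)}\big).
$$

If $S(\theta)\le2C\theta$, we are done. Otherwise, for all these $R$,

$$
\frac1{S(R-1)}-\frac1{S(R)}\ge\frac{S(R)-S(R-1)}{S(R)^2}\ge\frac1{4C^2\theta^2}.
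$$

Summation yields $S(\theta)\le4C^2\theta$. ∎

### 5.2. Motions That Look Like Rest

Hidden vectors of different scales can be superposed without increasing the sensor errors.

**Lemma 5.2.** Let $q^*$ be an interior point of $\mathcal Q$. For finitely many integers $k$, let $w^k$ be hidden at scale $2^k$ in this posture. Then, for each of the four norms and for small $\varepsilon$,

$$
\mathcal E\gtrsim\sqrt{\varepsilon\delta}\,\Big\|\sum_kw^k\Big\|.
$$

In particular, every fixed $w\ne0$ gives

$$
\mathcal E\gtrsim\sqrt{\varepsilon\delta}\,\frac{\|w\|}{\sqrt{\|w\|_\infty\|A(q^*)w\|_\infty}} . \tag{11}
$$

*Proof.* Fix a smooth $\chi$ with $|\chi(\sigma)|\le|\sigma|$, such that $\chi(\sigma)=\sigma$ for $|\sigma|\le\frac12$ and $\chi(\sigma)=0$ for $|\sigma|\ge1$. Put

$$
\xi(\sigma)=\sum_k2^k\chi(2^{-k}\sigma)w^k .
$$

Then $\xi(0)=0$, $\xi'(0)=\sum_kw^k$ and $\|\xi(\sigma)\|_\infty\le\sum_{2^k>|\sigma|}2^{-k}|\sigma|\le2$. At most one term of $\xi''(\sigma)$ is nonzero, so $\|A(q^*)\xi''\|_\infty\le\max|\chi''|$.

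Repeat this compactly supported pulse periodically without overlap, and let

$$
q^\pm(t)=q^*\pm c\,\varepsilon\,\xi\big(t\sqrt{\delta/\varepsilon}\big).
$$

For a small absolute constant $c$, we have $\|q^\pm-q^*\|_\infty\le\varepsilon$ and $\|A(q^*)\ddot q^\pm\|_\infty\le\delta/2$. As $\varepsilon\to0$, the accelerations stay bounded and $(q^\pm,\dot q^\pm)\to(q^*,0)$ uniformly. By (8), both motions satisfy Assumption 3.1 for small $\varepsilon$ with the same constant data $q^{\rm m}=q^*$ and $u^{\rm m}=\beta(q^*,0)$.

Once in every period, they pass through $q^*$ with opposite velocities $\pm c\sqrt{\varepsilon\delta}\sum_kw^k$. The triangle inequality proves the first claim.

Finally, $w/(2\sqrt{\|w\|_\infty\|Aw\|_\infty})$ is hidden at any scale between $\sqrt{\|Aw\|_\infty/\|w\|_\infty}$ and twice that number. This range contains a power of two, which gives (11). ∎

### 5.3. Constructions for Planar Chains

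In this subsection, the chain is planar. A posture is *collinear* if the link vectors are $(\sigma_jl_j,0)$ with $\sigma_j=\pm1$, and *straight* if all $\sigma_j=1$. The first lemma gives motions of a block of links that the rest of the chain does not feel.

**Lemma 5.3.** In the straight posture, take any block of $8\rho$ consecutive links, where $\rho\ge1$ is an integer. There is a vector $w$, called a *cell of size* $\rho$, such that $w_i$, $V_i$ and $\Pi_i$ vanish outside the block, $V_i$ vanishes on its last link, and

$$
\|w\|_\infty=1,\quad\|w\|_{\rm ang}=\rho,\quad\|w\|_{\rm lin}\asymp\rho^2,\quad
\max_i|\Pi_i|\lesssim\rho^4,\quad E\gtrsim\rho^5 .
$$

*Proof.* See Appendix A. ∎

The next lemma uses folded postures.

**Lemma 5.4.** Let $n$ and the integer $R$ be large in terms of $\kappa$.

(a) There is a posture with vectors $w^k$, $0\le k\le\log_2n$, satisfying $\|w^k\|_\infty=2^{-k}$, $\max_i|\Pi_i|\lesssim2^k$ and $\omega_n=1$.

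(b) There are a posture and a vector $w$ with $\|w\|_\infty=1/n$, $\max_i|\Pi_i|\lesssim n$ and $\|w\|_{\rm lin}\gtrsim n^{1/3}$.

(c) Let $r=5R+1\le n$. There are a collinear posture with $\sigma_j=1$ for $j>r$ and a vector $w$ with $V_j=0$ for $j\ge r$, such that

$$
\|w\|_\infty\lesssim1,\quad\|Hw\|_\infty\lesssim R^2,\quad\|w\|_{\rm ang}\asymp R,\quad\|w\|_{\rm lin}\asymp R^{4/3}.
$$

*Proof.* See Appendix B. ∎

The last lemma is the toggle effect. A motion of the first $r$ links that needs torques of size $K$ can instead be driven by the remaining links, using torques of size $s^2$.

**Lemma 5.5.** There is $c_0\in(0,1)$, depending only on $\kappa$, with the following property. Let $r\le n/2$, and take a collinear posture with $\sigma_j=1$ for $j>r$. In this posture, let $w^0$ have link velocities $V_j^0$ that vanish for $j\ge r$. Suppose that $W,B,K\ge1$ and $1\le s\le c_0n$ satisfy

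$$
\|w^0\|_\infty\le W,\qquad\max_j|V^0_j|\le B,\qquad\|Hw^0\|_\infty\le K,
$$

$$
rWK\le ns^2,\qquad rWB\le c_0ns,\qquad r^4B^3\le Kn^2s^2. \tag{12}
$$

Then there are a new posture, in which each link direction differs from the old one by at most $\pi/4$, and a vector $w$ such that

$$
\|w-w^0\|_\infty\lesssim1,\qquad\|Hw\|_\infty\lesssim s^2,\qquad\max_i|\Pi_i|\lesssim ns .
$$

Moreover, $\|w\|_{\rm ang}\ge\|w^0\|_{\rm ang}$ and $\|w\|_{\rm lin}\ge\|w^0\|_{\rm lin}$, where each vector is evaluated in its own posture.

*Proof.* See Appendix C. ∎

## 6. Accuracy of the Entire System

Define $\Phi(n)$ by the following table. The rows for extended postures refer to planar chains.

| Data | Postures | jnt | ang | lin | rms |
|---|---|---|---|---|---|
| torque | all | $n^{1/4}$ | $n^{1/3}$ | $n^{4/9}$ | $\sqrt{\log n}$ |
| torque | extended | $n^{1/4}$ | $n^{1/4}$ | $n^{2/5}$ | $\sqrt{\log n}$ |
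| force | all | $1$ | $\log n$ | $n^{1/3}$ | $\sqrt{\log n}$ |
| force | extended | $1$ | $1$ | $n^{1/5}$ | $\sqrt{\log n}$ |

**Theorem 6.1.** There are constants $c,C,n_0$, depending only on $\kappa$, such that the following holds under Assumptions 2.1 and 3.1, for $n\ge n_0$ and small $\varepsilon$.

(i) The observer (9)–(10) satisfies $e(t)\le C\,\Phi(n)\sqrt{\varepsilon\delta}$ for all $t\ge h_N$, in all four norms simultaneously.

(ii) If the chain is planar in the sense of Definition 2.2, then

$$
c\,\Phi(n)\sqrt{\varepsilon\delta}\le\mathcal E\le C\,\Phi(n)\sqrt{\varepsilon\delta}.
$$

*Proof.* (i) The velocities $V_i(\bar q,\dot q)$ and $V_i(q,\dot q)$ differ by at most $\varepsilon$ times a constant depending on the robot and $\Omega$. For small $\varepsilon$, this is below $\sqrt{\varepsilon\delta}$. If $q$ is extended, then $\bar q$ satisfies the hypothesis of (5) for small $\varepsilon$. By Lemma 4.1, it remains to show $\|\sum_kw^k\|\lesssim\Phi(n)$.

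*Root mean square.* For $j\le k$, we have $|(w^k)^THw^j|\le n2^{j-k}$. Summing over $j$ and $k$ shows that $\sum_kw^k$ has energy $O(nN)$, as required.

*Torque data.* Let $w$ be hidden at a dyadic scale $\theta$. Lemma 5.1 and (6) give

$$
\begin{aligned}
\|w\|_{\rm jnt}&\lesssim\min\{\sqrt n\,\theta,\ \theta^{-1}\},\\
\|w\|_{\rm ang}&\lesssim n^{1/3}\min\{\theta^{1/3},\theta^{-1/3}\},\\
\|w\|_{\rm lin}&\lesssim n^{4/9}\min\{\theta^{7/9},\theta^{-1/9}\}.
\end{aligned} \tag{13}
$$

In the extended case, (6), (7) and $\|w\|_{\rm ang}\le\sqrt E$ give

$$
\|w\|_{\rm ang}\lesssim\min\{\sqrt n\,\theta,\ (n/\theta)^{1/5}\},\qquad
\|w\|_{\rm lin}\lesssim n^{2/5}\min\{\theta^{3/5},\theta^{-1/5}\}. \tag{14}
$$

The first bounds in (13) and (14) peak at $\theta=n^{-1/4}$, and the others at $\theta=1$. Each decays geometrically in $k$ on both sides of its peak. Summing over $\theta=2^k$ gives the first two rows.

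*Force data.* By Lemma 5.1, the scales $\theta\le1$ contribute $O(1)$ in total. Together with $\|w\|_\infty\le\theta^{-1}$, this settles the joint norm.

For $1\le\theta\le n$, we have $E(\ell)\lesssim\theta$ whenever $\ell\le\theta$. Taking $\ell=\theta$ and $\ell=\theta^{1/3}$ in the two parts of (4) gives

$$
\|w\|_{\rm ang}\lesssim1,\qquad\|w\|_{\rm lin}\lesssim\theta^{1/3}.
$$

In the extended case, taking $\ell=\theta^{3/5}$ in (5) and then in (4) gives

$$
\|w\|_{\rm ang}\lesssim\theta^{-2/5},\qquad\|w\|_{\rm lin}\lesssim\theta^{1/5}.
$$

These four bounds sum to $O(\log n)$, $O(n^{1/3})$, $O(1)$ and $O(n^{1/5})$. For $\theta>n$, the bounds (13) and (14) still apply, and they sum to $O(1)$, $O(n^{1/3})$, $O(1)$ and $O(n^{1/5})$. This proves (i).

(ii) The upper bound follows from (i). Removing data or enlarging $\mathcal Q$ cannot decrease $\mathcal E$. The following cases therefore give all the lower bounds.

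*Force data, extended postures, jnt and ang.* Apply (11) to a cell of size 1.

*Force data, extended postures, rms.* For each $\rho=1,2,4,\dots$ with $\rho\le n/8$, place $\lfloor n/(8\rho)\rfloor$ disjoint cells of size $\rho$ along the straight chain, and multiply their sum by $\rho^{-2}$. Up to a common constant factor, this vector is hidden at scale $\rho^2$, and its energy is at least $cn$. By the parallelogram law, some signed sum of these vectors has energy at least $cn\log n$. Apply Lemma 5.2.

*Torque data, extended postures, jnt and ang.* Let $w^0$ be $\lambda$ times a cell on the first eight links. Take $r=8$, $s=1$, $W=\lambda$ and $B=K=C\lambda$. Then (12) holds for $\lambda=c\sqrt n$ with $c$ small. Lemma 5.5 gives a vector with

$$
\|w\|_\infty\asymp\sqrt n,\qquad\|w\|_{\rm ang}\gtrsim\sqrt n,\qquad\|Hw\|_\infty\lesssim1. \tag{15}
$$

Its posture is interior to the extended ones, because $\pi/4<\pi/3$. Now (11) gives the factor $n^{1/4}$.

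*Both kinds of data, extended postures, lin.* Let $w^0$ be a cell of size $\rho=\lfloor c(ns^2)^{1/5}\rfloor$ on the first $r=8\rho$ links. Take $W=1$, $B=C\rho^2$ and $K=C\rho^4$. For small $c$, the first condition in (12) holds, and the other two follow from $\rho^3/(ns)\le c^3(s/n^2)^{1/5}$. Lemma 5.5 gives

$$
\|w\|_\infty\lesssim1,\qquad\|w\|_{\rm lin}\gtrsim(ns^2)^{2/5}.
$$

For torque data, take $s=1$. Then $\|Aw\|_\infty\lesssim1$, and (11) gives $n^{2/5}$. For force data, take $s=c_0n$. Then $\|Aw\|_\infty\lesssim n^2$, and (11) gives $n^{6/5}/n=n^{1/5}$.

*Torque data, all postures, ang and lin.* Take $w^0$ from Lemma 5.4(c), with $s=1$, $W=C$, $B=CR^{4/3}$ and $K=CR^2$. Then (12) holds for $R=\lfloor cn^{1/3}\rfloor$ with $c$ small. Lemma 5.5 gives $\|w\|_\infty,\|Hw\|_\infty\lesssim1$. Hence (11) yields the factors $R\asymp n^{1/3}$ and $R^{4/3}\asymp n^{4/9}$.

*Force data, all postures, ang and lin.* Up to a common constant factor, the vectors of Lemma 5.4(a) are hidden at the scales $2^k$. Their sum has $\omega_n\ge\log_2n$, so Lemma 5.2 gives $\log n$. Lemma 5.4(b) and (11) give $n^{1/3}$. ∎

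**Remark 6.2.** By (3) and (15), every planar chain satisfies $\sup_q\|H(q)^{-1}\|_{\infty\to\infty}\asymp\sqrt n$, although the Euclidean norm of $H^{-1}$ is bounded independently of $n$. A fixed fraction of the error energy of the whole chain can thus collect in a few links. A Lyapunov function summed over the subsystems does not detect this.

**Remark 6.3.** The model has no joint limits or collisions. The angular and linear lower bounds for all postures use links folded over each other. The rows for extended postures involve no self-intersections.

## 7. Application to the Decentralized Observers

With force data, the joint observer of [2] has the optimal order. Suppose, as in [2], that $I=I_{m,i}>0$ and that the friction has Lipschitz constant $m_{c,i}$. For the gains $\ell_i$ and $L_i=\ell_i+1/I$ used there, the rate error is $\tilde w=G_1p+G_2(q_i^{\rm m}-q_i)$ up to a decaying term. Here $|p|\le2\delta+m_{c,i}|\tilde w|$, and the transfer functions are

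$$
G_1(\zeta)=\frac{\zeta}{(I\zeta+1)(\zeta+\ell_i)},\qquad
G_2(\zeta)=\frac{\ell_i\zeta}{\zeta+\ell_i}+\zeta G_1(\zeta).
$$

Their peak-to-peak gains are at most $2/(I\ell_i)$ and $2\ell_i+4/I$. For $\ell_i=\sqrt{\delta/\varepsilon}$ and small $\varepsilon$, the small-gain theorem gives $\limsup_{t\to\infty}|\tilde w|\lesssim(1+1/I)\sqrt{\varepsilon\delta}$.

For the links, local load data do not suffice.

**Proposition 7.1.** Consider a planar chain with $n\ge n_0$ in extended postures, and let $\Omega\ge n^2\delta$. Suppose that an observer of $v_n$ reads all encoders, but reads $\tau_i$ and $F_i$ only for $i>n-m$, where $1\le m\le n$. For small $\varepsilon$, its worst-case asymptotic error is at least $c\,(n/m)\sqrt{\varepsilon\delta}$.

*Proof.* In the straight posture, $w=(1,\dots,1)$ has $|v_n|\gtrsim n^2$, $\max_i|V_i|\lesssim n^2$ and $\|Hw\|_\infty\lesssim n^4$. The rows of $Aw$ that the observer reads are $O(n^2m^2)$. With respect to these rows, $c'w/(nm)$ is therefore hidden at a dyadic scale comparable to $nm$, for small $c'$.

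Repeat the proof of Lemma 5.2 with this vector and these rows. The two motions satisfy $\|H(q^*)\ddot q^\pm\|_\infty\lesssim c'\delta n^2/m^2$, so they respect the torque bound when $c'$ is small. They can produce identical data for the observer, and their values of $v_n$ periodically differ by at least $c\,(n/m)\sqrt{\varepsilon\delta}$. ∎

The observer of the last link in [2] uses the position of that link and its net force, which equals $F_n$. If the position is computed from the encoders, Proposition 7.1 applies with $m=1$. The error is then at least of order $n\sqrt{\varepsilon\delta}$ for every gain. Reaching the optimal factor $n^{1/5}$ requires $m\gtrsim n^{4/5}$. This does not conflict with the convergence theorem of [2], which concerns exact data.

## 8. Conclusions

For the planar chains of Definition 2.2 and small encoder errors, we determined the order in $n$ of the optimal velocity estimation error, with and without forces at the virtual cutting points. These forces make the joint accuracy independent of $n$, but no observer achieves this for the linear velocities of the links. A multiscale observer attains every optimal order, and its bounds for unrestricted postures cover spatial chains. It remains open which spatial geometries attain these bounds, and what happens when $n$ grows while $\varepsilon$ is fixed.

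## Appendix A. Proof for Lemma 5.3

We first write (1) in planar coordinates, for use in all three appendices. Let joint $j$ have position $(x_j,y_j)$ and velocity $(X_j,Y_j)$, where $j=n+1$ denotes the tip. Let $(a_j,b_j)$ be the vector of link $j$. Then $X_1=Y_1=\omega_0=0$ and

$$
Y_{j+1}-Y_j=a_j\omega_j,\qquad X_{j+1}-X_j=-b_j\omega_j,\qquad w_j=\omega_j-\omega_{j-1}. \tag{16}
$$

Equivalently,

$$
Y_j=\sum_{k<j}w_k(x_j-x_k),\qquad X_j=-\sum_{k<j}w_k(y_j-y_k). \tag{17}
$$

Link $j$ has mass $m_j\asymp1$ and central moment of inertia $I_j\asymp1$. Its center of mass lies at a fraction $\gamma_j\in[0,1]$ of its length. For a sequence $\xi$, write $\bar\xi_j=(1-\gamma_j)\xi_j+\gamma_j\xi_{j+1}$.

The vector $\Pi_j$ consists of the linear momentum $(T_j,f_j)=\sum_{i\ge j}m_i(\bar X_i,\bar Y_i)$ and the angular momentum

$$
\mathbf z^T\Pi_j=\mu_j+y_jT_j-\sum_{i\ge j}m_i\bar y_i\bar X_i,\qquad
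\mu_j:=\sum_{i\ge j}(I_i\omega_i+m_i\bar x_i\bar Y_i)-x_jf_j. \tag{18}
$$

Taking differences gives

$$
\mu_j-\mu_{j+1}=I_j\omega_j+a_j\varphi_j,\qquad\varphi_j:=f_{j+1}+\gamma_jm_j\bar Y_j . \tag{19}
$$

In a collinear posture, we have $X_j=T_j=0$ and $\mathbf z^T\Pi_j=\mu_j$.

Now let the block consist of links $p+1,\dots,p+8\rho$, and split it into four equal parts. On the $j$th link of part $\nu$, set $\omega=\alpha_\nu\min\{j,2\rho-j\}$. Set $\omega=0$ outside the block. The conditions

$$
Y_{p+8\rho+1}=0,\qquad f_{p+1}=0,\qquad\mu_{p+1}=0
$$

are three homogeneous linear equations in $\alpha_1,\dots,\alpha_4$. Choose a solution with $\max_\nu|\alpha_\nu|=1$. These conditions give the stated supports, and clearly $\|w\|_\infty=1$ and $\|w\|_{\rm ang}=\rho$.

Successive summation gives $|Y_j|\lesssim\rho^2$, $|f_j|\lesssim\rho^3$ and $|\mu_j|\lesssim\rho^4$. Across a part with $|\alpha_\nu|=1$, the value of $Y$ changes by at least $\rho^2/\kappa$, so $\|w\|_{\rm lin}\gtrsim\rho^2$. Finally, (7) gives $E\gtrsim\rho^5$. ∎

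## Appendix B. Proof for Lemma 5.4

Put $x_1=0$. Call link $j$ *folded* if it points toward the origin, that is, $\sigma_j=-1$ when $x_j>0$ and $\sigma_j=1$ otherwise. For a folded link, $|x_j|\le\kappa$ implies $|x_{j+1}|\le\kappa$.

(a) Fold all links. Let $w^k_j=2^{-k}$ on the last $2^k$ joints, and let it be zero elsewhere. Then $\omega_n=1$. Only $2^k$ links move, and their velocities are $O(1)$ by (17). All lever arms are bounded, so $|\Pi_i|\lesssim2^k$.

(b) Let $\rho=\lceil n^{1/3}\rceil$. Fold the first $n-\rho$ links, and give the others $\sigma_j=1$. Put $w_j=1/n$ for $j\le n-\rho$, and $w_j=0$ otherwise. By (17), $|Y_j|\lesssim1+|x_j|$ and $Y_n\gtrsim\rho$.

Thus $|f_j|\lesssim n$ everywhere, and $|f_j|\lesssim\rho^2$ on the last $\rho$ links. In the formula for $\mu_j$ in (18), both the sum and $x_jf_j$ are $O(n+\rho^3)=O(n)$.

(c) Let $\rho=\lceil R^{1/3}\rceil$. Put $\sigma_j=1$ for $R<j\le R+\rho$ and for $j>r$, and fold all other links. The chain makes an excursion to $x_{R+\rho+1}\asymp\rho$. It returns to $[-\kappa,\kappa]$ at a first index $p=R+O(\rho)\le2R$. For $j\le r+1$ outside $(R,p)$, we have $|x_j|\le\kappa$.

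Set $w_j=1$ for $j\le R$, $w_j=0$ for $R<j\le2R$, and $w_j=-1$ for $2R<j\le3R$. Then $\omega_R=R$ and $\omega_{3R}=0$. By (17),

$$
|Y_j|\lesssim R(1+|x_j|)\quad(j\le3R+1),\qquad Y_{R+\rho+1}\asymp R\rho .
$$

Continue $Y_j$ linearly in $j$ from $Y_{3R+1}$ to a value $\alpha$ at $j=4R+1$, and from there linearly to zero at $j=r$. Set $Y_j=0$ afterward, and define the remaining $\omega_j$ and $w_j$ by (16).

The momentum $f_p$ is an affine function of $\alpha$, with slope at least $cR$ and constant term $O(R^2)$. Choose $\alpha=O(R)$ so that $f_p=0$. Then $\omega_j=O(1)$ for $j>3R$. Hence $\|w\|_\infty\lesssim1$, and the angular and linear norms are as stated.

The sum in the formula for $\mu_j$ is $O(R^2+R\rho^3)=O(R^2)$. For $R<j<p$, the condition $f_p=0$ gives $|f_j|\lesssim R\rho^2$, so $|x_jf_j|\lesssim R^2$. For the other $j\le r$, we have $|x_j|\le\kappa$ and $|f_j|\lesssim R^2$. For $j>r$, we have $f_j=0$. Therefore $\|Hw\|_\infty\lesssim R^2$. ∎

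## Appendix C. Proof for Lemma 5.5

Put $T=ns$, and mark the quantities belonging to $w^0$ by a superscript $0$. We prescribe new link vectors $(a_j,b_j)$ and transverse velocities $Y_j$. Then $\omega$, $w$ and $X$ follow from (16). Heights are measured so that $y_{r+1}=0$.

For $j\le r+1$, keep $Y_j=Y_j^0$. On the remaining links, take $Y$ from $\lfloor(n-r)/8\rfloor$ consecutive cells of size 1, followed by zeros. The quantities $f_j$ and $\varphi_j$ depend only on $Y$, and each cell has zero total momentum. Hence they keep their old values for $j\le r$, and they are $O(1)$ for $j>r$.

*Step 1: the shape of the first $r$ links.* For $j\le r$, let $(a_j,b_j)=\sigma_jl_j(\cos\psi_j,\sin\psi_j)$, so that $\omega_j=\omega_j^0\sec\psi_j$. We choose $\psi_j\in[-\pi/4,\pi/4]$ to solve

$$
Tb_j=a_j\varphi_j+I_j\omega_j+I_{m,j}w_j^0-I_{m,j+1}w_{j+1}^0 . \tag{20}
$$

Since $|w_j^0|\le2B$, division by $Ta_j$ turns this equation into $\tan\psi_j=\varphi_j/T+O(B/T)$. The right-hand side is continuous in $\psi_j$. It is $O(c_0)$, because $|\varphi_j|\lesssim rB\le c_0T$. For small $c_0$, the intermediate value theorem gives a solution.

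As $|\varphi_j-\varphi_{j-1}|\lesssim B$, the solutions satisfy

$$
|\psi_j|\lesssim rB/T,\qquad|\psi_j-\psi_{j-1}|\lesssim B/T .
$$

Using $|\omega^0_{j-1}|\le rW$, we obtain

$$
w_j-w_j^0=w_j^0(\sec\psi_j-1)+\omega_{j-1}^0(\sec\psi_j-\sec\psi_{j-1})=O(rWB/T)=O(1), \tag{21}
$$

where the second term is absent for $j=1$.

Sum (20) from $j$ to $r$, and use (19) and $w^0_{r+1}=0$. This gives

$$
-Ty_j=\mu_j-\mu_{r+1}+I_{m,j}w_j^0 . \tag{22}
$$

By (19), the right-hand side differs from $(Hw^0)_j$, evaluated in the old posture, by at most

$$
C\sum_{i\le r}\psi_i^2\big(|\omega_i^0|+|\varphi_i|\big)\lesssim r^4B^3/T^2\le K .
$$

Therefore $|y_j|\lesssim K/T\le s/(rW)$ for $j\le r+1$. By (17) and (21), also $|X_j|\lesssim s$ for these $j$.

*Step 2: the axial momentum.* For $j>r$, put $y_j=-\eta Y_j$ and $a_j=(l_j^2-b_j^2)^{1/2}$, where $|\eta|\le\frac12$. In a cell of size 1, we have $|Y_{j+1}-Y_j|\le l_j$. Thus these links tilt by at most $\pi/6$, and $\omega_j,w_j=O(1)$ for $j>r$. By (16),

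$$
X_{j+1}-X_j=\eta\,(Y_{j+1}-Y_j)^2/a_j .
$$

Each cell therefore changes $X$ by $\eta$ times a number comparable to 1. Since $n\ge1/c_0$ and $r\le n/2$, the number of cells is comparable to $n$. It follows that

$$
T_{r+1}=X_{r+1}\sum_{i>r}m_i+\eta\,\Sigma(\eta),
$$

where $\Sigma$ is continuous and $\Sigma\asymp n^2$. The first term is $O(ns)$ and does not depend on $\eta$. As $s\le c_0n$, for small $c_0$ we can choose $\eta$ so that $T_{r+1}=T$, and then $|\eta|\lesssim s/n$.

*Step 3: the loads.* We now have

$$
\max_j|X_j|\lesssim s,\qquad\max_j|T_j|\lesssim ns,\qquad\sum_j|\bar y_j|\lesssim s .
$$

Hence $\sum_{i\ge j}m_i\bar y_i\bar X_i=O(s^2)$ for every $j$.

Let $j>r$. The tilt changes each increment (19) by $O(\eta^2)$, and without the tilt $\mu_j=O(1)$ by Lemma 5.3. Thus $|\mu_j|\lesssim1+n\eta^2\lesssim s^2$. Also $|y_jT_j|\lesssim s^2$, so (18) gives $|(Hw)_j|\lesssim s^2$.

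Let $j\le r$. Then $|T_j-T|\lesssim rs$, and (18), (21) and (22) give

$$
(Hw)_j=I_{m,j}(w_j-w_j^0)+\mu_{r+1}+y_j(T_j-T)+O(s^2)=O(s^2).
$$

Next, $|f_j|\lesssim rB\le ns$ and $|\mathbf z^T\Pi_j|\lesssim s^2+W\lesssim ns$. Together with the bound on $T_j$, this gives $|\Pi_j|\lesssim ns$. Finally, $|\omega_j|\ge|\omega_j^0|$ and $|v_j|\ge|Y_j|=|v_j^0|$ for $j\le r$, which proves the last assertion. ∎
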